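# A Self-Contained Algorithm for Sign-Balanced Sparse Linear Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sumita, Kakimura and Makino proved that a linear complementarity problem of order $n$ is solvable in $\mathrm{O}(n^3\log n)$ time when every row of its matrix has at most one positive and at most one negative entry. Their proof rests on Shostak's theorem and on the algorithms of Cohen–Megiddo and Hochbaum–Naor. We give an elementary, self-contained proof of the same bound that uses none of these. We add violated inequalities one at a time and maintain both the least and the greatest feasible point. The segment between these two points serves as a potential for Dijkstra's algorithm, and $\mathrm{O}(n)$ runs of that algorithm suffice for each new inequality.

## 1 Introduction

For $M\in\mathbb{R}^{n\times n}$ and $q\in\mathbb{R}^n$, the *linear complementarity problem* LCP$(M,q)$ of *order* $n$ asks for a vector $x$ with

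$$x\ge 0,\qquad Mx+q\ge 0,\qquad x^\top(Mx+q)=0. \tag{1}$$

The problem is NP-hard in general [2]; see [4] for its theory. In *2-LCP*, no row of $M$ has more than two nonzero entries. An instance is *sign-balanced* if, moreover, no row has two nonzero entries of the same sign. The linear constraints in (1) then form a *sign-balanced TVPI system*, where TVPI abbreviates "two variables per inequality."

Our purpose is to give a simpler proof of the following theorem of Sumita, Kakimura and Makino [13]. As usual, an arithmetic operation or a comparison of real numbers takes unit time.

**Theorem 1.** *There is a deterministic $\mathrm{O}(n^3\log n)$ time algorithm that finds a solution of a given sign-balanced 2-LCP of order $n$, or decides that none exists.*

The paper [13] begins with a natural method, in the tradition of Chandrasekaran [1]. Compute the least point $z$ satisfying the linear constraints. If $z_i>0$, then row $i$ is tight in every solution, so impose this and repeat. Solving each system from scratch costs $\mathrm{O}(n^4\log n)$ time in total. To save a factor of $n$, the authors replace this method by one with two phases. The first finds the tight rows with a procedure of Cohen and Megiddo [3], which is analysed through Shostak's characterization of infeasibility [12] and may have to be run on inputs that violate its hypothesis. The second solves the remaining system with the algorithm of Hochbaum and Naor [7].

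We show that the natural method already attains the bound if the least point is updated rather than recomputed. The key is to maintain the greatest feasible point $y$ as well, inside a large box. By convexity the segment from $z$ to $y$ is feasible. Hence, if each $x_v$ is measured by its relative position between $z_v$ and $y_v$, no variable can force another to a higher position than its own. This is exactly what Dijkstra's algorithm needs. The resulting proof uses no theorem about TVPI systems, and its only outside tool is a binary heap. The algorithm returns the least solution and works with $\mathrm{O}(n)$ stored numbers.

Several ingredients come from earlier work, although we prove everything we use.

- The outer loop is Algorithm 1 of [13], except that the original rows are also added one at a time. For matrices with entries $0,\pm1$, that paper already updates the least point, using the incremental algorithm of Ramalingam et al. [10].
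- Our update uses the look-ahead Newton method of Dadush, Koh, Natura and Végh [5]. Lemma 3 is a short form of their analysis by geometric decrease and subpath monotonicity. For $m$ inequalities, one of their iterations takes $\mathrm{O}(mn)$ time in general, which is too slow for Theorem 1. They obtain $\mathrm{O}(m+n\log n)$ for the special case of deterministic Markov decision processes.
- The extension of Dijkstra's algorithm [6] to monotone arc functions that never improve a label goes back to Knuth [9].

The step that appears to be new is the use of the segment in Lemma 1, which makes Dijkstra's algorithm applicable to arbitrary sign-balanced coefficients. For other work on TVPI feasibility, including faster randomized algorithms, see Karczmarz [8].

Section 2 treats sign-balanced TVPI systems and shows how to raise one variable. Section 3 shows how to add one inequality, and Section 4 proves Theorem 1. Section 5, which is independent of the rest, shortens the NP-hardness reduction of [13] for 2-LCP without sign balance.

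## 2 Sign-balanced TVPI systems

### 2.1 Inequalities as arcs

We regard the indices $1,\dots,n$ as vertices. An *arc* $a$ from $v$ to $w$ is an inequality

$$x_w\ge f_a(x_v),$$

where $f_a$ is an affine function with positive slope. Loops and parallel arcs are allowed. An inequality with one positive and one negative coefficient is clearly an arc. So is an inequality $bx_v+c\ge0$, even when $b=0$, because it is equivalent to the loop $x_v\ge x_v-(bx_v+c)/(1+|b|)$.

An arc is *tight* at $x$ if it holds with equality. For a directed walk $W$ from $v$ to $w$, let $f_W$ be the composition of the functions along $W$, or the identity if $W$ is empty. If $x$ satisfies the arcs of $W$, then

$$x_w\ge f_W(x_v),\quad\text{with equality if these arcs are all tight at }x. \tag{2}$$

Throughout Sections 2 and 3, $E$ is a set of $m$ arcs, and $P$ is the set of points that satisfy $E$ and lie in a given closed bounded box. We assume $P\neq\emptyset$. The set $P$ is compact and convex. Since every $f_a$ is increasing, $P$ is also closed under coordinatewise minimum and maximum. Minimizing and maximizing the sum of the coordinates therefore gives a least and a greatest element,

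$$z=\min P,\qquad y=\max P.$$

We assume that both are known.

### 2.2 Raising one variable

Fix a vertex $s$. For $z_s\le t\le y_s$, let $x(t)$ be the least element of $\{x\in P\mid x_s\ge t\}$.

**Lemma 1.** *We have $x_s(t)=t$. In $\mathrm{O}((m+n)\log n)$ time one can compute $x(t)$, together with a tree of arcs tight at $x(t)$ that is directed away from $s$ and reaches every $v$ with $x_v(t)>z_v$.*

*Proof.* The case $t=z_s$ is trivial. Otherwise, start from $x=z$ and set $x_s\leftarrow t$. Call a vertex $v$ *raised* if $x_v>z_v$, and define its *level* to be

$$\frac{x_v-z_v}{y_v-z_v}.$$

While there is an unscanned raised vertex, choose one of highest level, say $v$, and *scan* it: for each arc $a\in E$ from $v$ to a vertex $w$, set $x_w\leftarrow\max\{x_w,f_a(x_v)\}$. With a binary heap this takes the stated time.

Suppose that $v$ is scanned at level $\lambda\in(0,1]$. The point $p=z+\lambda(y-z)$ lies in $P$, and $p_v=x_v$. Hence every arc $a$ from $v$ to $w$ satisfies

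$$f_a(x_v)=f_a(p_v)\le p_w=z_w+\lambda(y_w-z_w).$$

Thus the scan preserves $z\le x\le y$, so levels remain well defined in $(0,1]$, and it assigns no level above $\lambda$. It follows that vertices are scanned in nonincreasing order of level, and that $x_v$ never changes once $v$ has been chosen. In particular $x_s=t$ at the end.

At the end, every arc leaving a scanned vertex is satisfied. An arc leaving any other vertex $v$ is satisfied because $x_v=z_v$ and $x\ge z$. So $x\in P$. Every $x'\in P$ with $x'_s\ge t$ satisfies $x'\ge x$ at the start and after each update, so $x=x(t)$.

Finally, for each raised vertex $w\ne s$, the last arc that increased $x_w$ is tight and comes from a vertex scanned before $w$. These arcs form the tree. □

## 3 Adding one inequality

Let $e$ be a new arc from $r$ to $s$, and let $P'$ be the set of points of $P$ that satisfy $e$. We look for $\min P'$ among the points $x(t)$, starting from

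$$t_0=\max\{z_s,\ f_e(z_r)\}.$$

Suppose that $t_0\le t\le y_s$ and that $x(t)$ violates $e$. Then $f_e(x_r(t))>t\ge f_e(z_r)$, so $x_r(t)>z_r$. The tree of Lemma 1 therefore contains a path from $s$ to $r$, which is empty if $r=s$. Appending $e$ gives a cycle $C(t)$, which we read from $s$ to $s$. By (2),

$$f_{C(t)}(t)=f_e(x_r(t))>t.$$

Every final part of this cycle is best possible in the following sense. Let $v$ be a vertex on the path, and let $W$ be the part of $C(t)$ that starts at $v$ and ends with $e$. If $W'$ is any path in $E$ from $v$ to $r$ followed by $e$, then (2) gives

$$f_{W'}(x_v(t))\le f_e(x_r(t))=f_W(x_v(t)). \tag{3}$$

Call a number $t\ge t_0$ *low* if $t\le y_s$, the point $x(t)$ violates $e$, and $f_{C(t)}$ has slope less than $1$. One application of Lemma 1 decides whether $t$ is low. If it is, then $f_{C(t)}$ has a unique fixed point $u$, and $u>t$. The algorithm moves to $u$, or twice as far if that point is still low.

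**Algorithm 1**

**Step 1.** Set $t\leftarrow t_0$.

**Step 2.** While $t$ is low, but at most $4m+5$ times, do the following. Let $u$ be the fixed point of $f_{C(t)}$. If $2u-t$ is low, set $t\leftarrow 2u-t$. Otherwise set $t\leftarrow u$.

**Step 3.** If $t\le y_s$ and $x(t)$ satisfies $e$, return $x(t)$. Otherwise report that $P'=\emptyset$.

If $P'=\emptyset$, then Step 3 necessarily says so. For the next two lemmas, assume $P'\ne\emptyset$, and put $z^*=\min P'$ and $t^*=z^*_s$. Since $z\le z^*\le y$ and $z^*$ satisfies $e$, we have $t_0\le t^*\le y_s$.

**Lemma 2.** *We have $x(t^*)=z^*$. A number $t\ge t_0$ is low if and only if $t<t^*$, and in that case the fixed point of $f_{C(t)}$ is at most $t^*$.*

*Proof.* By definition $x(t^*)\le z^*$, so $f_e(x_r(t^*))\le f_e(z^*_r)\le t^*$. Thus $x(t^*)\in P'$, and hence $x(t^*)=z^*$.

If $t_0\le t<t^*$, then $x_s(t)=t<z^*_s$, so $x(t)$ violates $e$. Now take any $t\in[t_0,y_s]$ for which $x(t)$ violates $e$. The affine function $f_{C(t)}(\xi)-\xi$ is positive at $t$. It is nonpositive at $t^*$, by (2) applied to $z^*$. So it has negative slope exactly when $t<t^*$, and then its zero is at most $t^*$. □

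**Lemma 3.** *Step 2 ends with $t=t^*$.*

*Proof.* By Lemma 2, $t$ never exceeds $t^*$, and it is low unless it equals $t^*$. It thus suffices to show that if the first values $t_0,\dots,t_N$ of $t$ are all low, then $N\le4m+4$.

Let $C_i=C(t_i)$. Write $f_{C_i}(\xi)=\xi+g_i(u_i-\xi)$, where $g_i>0$ and $u_i$ is the fixed point, and put

$$A_i=g_i(t^*-t_i),\qquad D_i=g_i(t^*-u_i)=t^*-f_{C_i}(t^*).$$

We show that $D_i$ decreases geometrically, although it is a sum of arc contributions that never decrease.

*Decrease.* Let $i<N$. By (3) with $v=s$, we have $f_{C_{i+1}}(t_i)\le f_{C_i}(t_i)$, that is,

$$g_{i+1}(u_{i+1}-t_i)\le g_i(u_i-t_i).$$

Since $u_{i+1}>t_{i+1}\ge u_i>t_i$, this gives $g_{i+1}\le g_i$, and so $0<A_{i+1}\le D_i\le A_i$. If $t_{i+1}=2u_i-t_i$, the same inequality gives $g_{i+1}\le g_i/2$. Otherwise $t_{i+1}=u_i$ and $2u_i-t_i\ge t^*$, so $t^*-t_{i+1}\le(t^*-t_i)/2$. In both cases $A_{i+1}\le A_i/2$. Consequently

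$$0<D_j\le 2^{\,1-(j-i)}D_i\qquad(i\le j<N). \tag{4}$$

*Contributions.* For an arc $a$ of $C_i$ from $v$ to $w$, let $d_i(a)$ be its slack $z^*_w-f_a(z^*_v)\ge0$, multiplied by the slopes of all arcs that follow $a$ on $C_i$. Telescoping along $C_i$ gives

$$D_i=z^*_s-f_{C_i}(z^*_s)=\sum_{a\in C_i}d_i(a). \tag{5}$$

We claim that $d_i(a)\le d_j(a)$ whenever $i<j$ and $a$ lies on both $C_i$ and $C_j$. For $a=e$ the two numbers are equal. Otherwise, let $w$ be the head of $a$, and let $W_i$ and $W_j$ be the parts of the two cycles after $a$. If $Q$ is the part of $C_i$ from $s$ to $w$, then (2) gives

$$x_w(t_i)=f_Q(t_i)<f_Q(t_j)\le x_w(t_j).$$

By (3), the affine function $f_{W_j}-f_{W_i}$ is nonpositive at $x_w(t_i)$ and nonnegative at $x_w(t_j)$. Its slope is therefore nonnegative, which proves the claim.

*Counting.* Fix an arc $a$ that lies on one of $C_0,\dots,C_{N-1}$, and let $C_j$ be the last of these cycles to contain it. For each $i\le j$ with $a\in C_i$, the claim, (5) and (4) give

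$$\frac{d_i(a)}{D_i}\le\frac{d_j(a)}{D_i}\le\frac{D_j}{D_i}\le2^{\,1-(j-i)}.$$

These ratios sum to at most $4$. There are $m+1$ arcs, so by (5),

$$N=\sum_{i<N}\ \sum_{a\in C_i}\frac{d_i(a)}{D_i}\le4(m+1). \qquad\square$$

**Theorem 2.** *Given $\min P$ and $\max P$, one can compute $\min P'$ and $\max P'$, or decide that $P'=\emptyset$, in $\mathrm{O}((m+n)^2\log n)$ time.*

*Proof.* By Lemmas 2 and 3, Algorithm 1 returns $\min P'$ or correctly reports $P'=\emptyset$. It applies Lemma 1 only $\mathrm{O}(m+1)$ times.

For $\max P'$, run the same algorithm on the variables $\hat x=-x$. This substitution exchanges least and greatest elements, and turns each arc $x_w\ge\gamma x_v+c$ into the arc $\hat x_v\ge(\hat x_w+c)/\gamma$. □

## 4 Algorithm for sign-balanced 2-LCP

Let LCP$(M,q)$ be a sign-balanced 2-LCP. By Section 2.1, both $(Mx+q)_i\ge0$ and $(Mx+q)_i\le0$ are arcs for every $i$. We first look for a solution in a box $[0,\Omega]^n$. As before, $P$ is the set of points of the box that satisfy $E$.

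**Algorithm 2**

**Step 1.** Set $E\leftarrow\emptyset$, $z\leftarrow0$ and $y\leftarrow(\Omega,\dots,\Omega)$.

**Step 2.** If $z$ satisfies (1), return $z$. Otherwise, choose an index $i$ for which one of the following holds, and define $e$ accordingly.

- (a) $(Mz+q)_i<0$. Let $e$ be the arc $(Mx+q)_i\ge0$.
- (b) $(Mz+q)_i>0$ and $z_i>0$. Let $e$ be the arc $(Mx+q)_i\le0$.

**Step 3.** Add $e$ to $E$, and update $z=\min P$ and $y=\max P$ by Theorem 2. If $P$ has become empty, report that there is no solution. Otherwise go to Step 2.

*Proof of Theorem 1.* Every solution $x$ of (1) in the box stays in $P$. This is clear in case (a). In case (b) we have $x_i\ge z_i>0$, so $(Mx+q)_i=0$. Thus Algorithm 2 returns the least solution in the box, or correctly reports that the box contains none.

The chosen arc is violated by $z$, so it is not yet in $E$. Hence there are at most $2n$ iterations, and $m\le2n$ throughout. By Theorem 2 the total time is $\mathrm{O}(n^3\log n)$, whatever the value of $\Omega$. Only $E$, a heap, and a constant number of vectors and trees are stored.

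To remove the box, treat $\Omega$ as a symbol for a sufficiently large number. The functions $f_a$ do not involve $\Omega$, so $t$ and all computed coordinates have the form $\alpha+\beta\Omega$ with $\alpha,\beta\in\mathbb{R}$. Levels are quotients of such numbers and are used only in comparisons. Each comparison therefore asks for the sign of a polynomial in $\Omega$ of degree at most two. We read the answer from the leading coefficient in constant time.

Any finitely many of these answers are correct for all sufficiently large real $\Omega$. So the symbolic run obeys the same time bound, and it coincides with the actual run for all large $\Omega$. If it reports failure, then no box contains a solution. Otherwise its output $z(\Omega)$ is the least solution in $[0,\Omega]^n$ for all large $\Omega$. Each coordinate of $z(\Omega)$ is then affine, nonnegative and nonincreasing for large $\Omega$, and hence constant. The output is therefore the least solution of (1). □

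As an illustration, take the instance from [13] with rows $-x_1+x_2-2$ and $-2x_1+x_2+3$. Case (a) adds $x_2\ge x_1+2$, which gives $z=(0,2)$ and $y=(\Omega-2,\Omega)$. Case (b) then adds $x_1\ge(x_2+3)/2$. Algorithm 1 starts at $t_0=5/2$ and finds the cycle function $(\xi+5)/2$, with fixed point $5$. The number $15/2$ is not low, so it returns $x(5)=(5,7)$, which solves the instance.

## 5 NP-hardness without sign balance

Sign balance cannot be dropped from Theorem 1 unless P = NP. The reduction in [13] uses three symmetric copies of a gadget, and nine rows in all, for each clause. We note that one copy and four rows suffice.

**Theorem 3** ([13])**.** *Deciding whether a 2-LCP has a solution is strongly NP-hard.*

*Proof.* We reduce from monotone one-in-three 3SAT, which is NP-complete [11]: given a list of index triples $(a,b,c)$, decide whether some $x\in\{0,1\}^n$ has $x_a+x_b+x_c=1$ for every triple.

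Pair each variable $x_i$ with the row $1-x_i$. For each triple, introduce variables $p_1,\dots,p_4$ and pair them, in this order, with the rows

$$1-x_b-x_c,\qquad p_1+x_a-1,\qquad 1-x_a-x_b,\qquad 1-x_a-x_c.$$

This defines a 2-LCP with bounded integer data.

In any solution, $x\in\{0,1\}^n$, and at most one of $x_a,x_b,x_c$ equals $1$. If $x_a=0$, then $p_1\ge1$, so complementarity gives $x_b+x_c=1$. Thus $x_a+x_b+x_c=1$ for every triple. Conversely, such an $x\in\{0,1\}^n$ extends to a solution by setting $p_1=1-x_a$ and $p_2=p_3=p_4=0$. □

## References

[1] R. Chandrasekaran. A special case of the complementary pivot problem. *Opsearch*, **7** (1970), pp. 263–268.

[2] S. J. Chung. NP-completeness of the linear complementarity problem. *Journal of Optimization Theory and Applications*, **60** (1989), pp. 393–399.

[3] E. Cohen and N. Megiddo. Improved algorithms for linear inequalities with two variables per inequality. *SIAM Journal on Computing*, **23** (1994), pp. 1313–1347.

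[4] R. W. Cottle, J. S. Pang and R. E. Stone. *The Linear Complementarity Problem.* Academic Press, Boston, 1992.

[5] D. Dadush, Z. K. Koh, B. Natura and L. A. Végh. An accelerated Newton–Dinkelbach method and its application to two variables per inequality systems. arXiv:2004.08634.

[6] E. W. Dijkstra. A note on two problems in connexion with graphs. *Numerische Mathematik*, **1** (1959), pp. 269–271.

[7] D. S. Hochbaum and J. Naor. Simple and fast algorithms for linear and integer programs with two variables per inequality. *SIAM Journal on Computing*, **23** (1994), pp. 1179–1192.

[8] A. Karczmarz. Improved strongly polynomial algorithms for deterministic MDPs, 2VPI feasibility, and discounted all-pairs shortest paths. arXiv:2110.15070.

[9] D. E. Knuth. A generalization of Dijkstra's algorithm. *Information Processing Letters*, **6** (1977), pp. 1–5.

[10] G. Ramalingam, J. Song, L. Joskowicz and R. E. Miller. Solving systems of difference constraints incrementally. *Algorithmica*, **23** (1999), pp. 261–275.

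[11] T. J. Schaefer. The complexity of satisfiability problems. *Proceedings of the 10th Annual ACM Symposium on Theory of Computing*, 1978, pp. 216–226.

[12] R. Shostak. Deciding linear inequalities by computing loop residues. *Journal of the ACM*, **28** (1981), pp. 769–779.

[13] H. Sumita, N. Kakimura and K. Makino. Sparse linear complementarity problems. Technical Report METR 2013-02, University of Tokyo, 2013. Journal version: The linear complementarity problems with a few variables per constraint. *Mathematics of Operations Research*, **40** (2015), pp. 1015–1026.
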